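# ON THE MODIFIED LAGRANGIAN GRADIENT METHOD WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

## 1. A Gradient Method for Constrained Maxima.

Let $f,g_1,\dots,g_m$ be twice continuously differentiable functions on $\mathbb R^n$. Fix $N'\subseteq\{1,\dots,n\}$ and put $X=\{x: x_i\ge0 \text{ for } i\in N'\}$. We consider the program

$$\text{maximize } f(x)\text{ over } x\in X,\text{ subject to } g_j(x)\ge 0,\quad j=1,\dots,m. \tag{1}$$

A feasible $x$ is a *Kuhn–Tucker point* if there are multipliers $\lambda\ge0$, $\mu\ge0$ with

$$\nabla f+\sum_j\lambda_j\nabla g_j+\mu=0,\qquad \lambda_jg_j=0,\qquad \mu_ix_i=0,\qquad \mu_i=0\ \ (i\notin N').$$

Arrow and Hurwicz [1] proposed to solve (1) by ascending in $x$ and descending in $y\ge0$ on the modified Lagrangian

$$\phi(x,y)=f(x)+\sum_j y_j\bigl(1-e^{-\eta g_j(x)}\bigr),\qquad \eta>0. \tag{2}$$

Write $z=(x,y)$ and $G=(\phi_x,-\phi_y)$. The $y_j$, and the $x_i$ with $i\in N'$, are called *restricted* variables. For a step length $h\ge0$, define the velocity $d(z)$ by $d_k=G_k$ for unrestricted variables, and for restricted ones by

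$$d_k=\max(G_k,-z_k/h)\quad(h>0),\qquad\quad d_k=\begin{cases}0&\text{if } z_k=0,\ G_k<0,\\ G_k&\text{otherwise}\end{cases}\quad(h=0).$$

The *gradient process* is¹

$$dz/dt=d(z)\quad(h=0),\qquad\qquad z(t+h)=z(t)+h\,d(z(t))\quad(h>0). \tag{3}$$

The velocity vanishes exactly when $x$ is a Kuhn–Tucker point with multiplier $\lambda=\eta y$.

We shall show that this process does not need concavity. Suppose that the constraints are qualified on a bounded region containing the feasible set, and that the multipliers are strictly complementary. Then, for every sufficiently large fixed $\eta$ and sufficiently small fixed $h$, the process approaches the Kuhn–Tucker points from all initial positions in a prescribed bounded set, with $x(0)$ inside that region. If strict complementarity fails, there can be cycles for every large $\eta$.

---
¹ For $h=0$, (3) is a projected dynamical system with a locally Lipschitz field. It has a unique absolutely continuous solution, which continues as long as it remains bounded [2].

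## 2. The Concave Case and the Local Case.

Two kinds of convergence are described in [1]. If $f$ and the $g_j$ are concave and analytic and the maximum is unique, $x(t)$ tends to it from any initial position. Without concavity, a large exponent makes the modified Lagrangian concave near a sufficiently regular maximum, and the process converges if it starts nearby. The second fact was its authors' means of treating increasing returns by a price mechanism [3]. They left open the case in which neither concavity nor a good initial guess is available.

The later theory that we know of keeps this division. The global theorems of [4], [5] and [6] assume concavity. The stability results for nonconcave programs in [7] and [8], which use a quadratic augmentation, are local.

Global theorems without concavity exist for other methods. The flows of [9] and [10] solve a linear system or a quadratic program at each point. The method of [11] requires linear constraints and adds a proximal variable. That of [12] solves subproblems and adjusts its penalty, and that of [13] perturbs the dual step and lets its parameters vary with time. In (3) nothing is solved or adjusted, and each price responds only to its own constraint.

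There are two obstacles. The distance to a solution, on which the concave theory rests, need not decrease. Moreover, the damping supplied by (2) is proportional to $y_j$, so it disappears as a price approaches zero, however large $\eta$ may be. We use three other functions in place of the distance: one far from feasibility, one near the feasible set, and one near the Kuhn–Tucker points.

Some ingredients are familiar. The squared speed is used as a Lyapunov function in [4]. A Lagrangian is combined with its squared gradient in [14]. The cross term of section 7 is the usual device of hypocoercivity [15].

## 3. The Nonconcave Case: Global Convergence.

For $a\ge0$, let $X_a=\{x\in X: g_j(x)\ge-a\text{ for all }j\}$.

**Definition.** Condition $Q(a)$ holds if $X_a$ is bounded and, at each $x\in X_a$, the relation $\sum\lambda_j\nabla g_j+\mu=0$ forces $\lambda=0$. Here $\lambda\ge0$ is supported on the $j$ with $g_j(x)\le0$, and $\mu\ge0$ on the $i\in N'$ with $x_i=0$.

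This is the Mangasarian–Fromovitz qualification, extended to violated constraints. It says that some admissible direction improves all the binding and violated constraints at once. If it holds at the feasible points and $X_a$ is bounded for some $a>0$, then $Q(a)$ holds for all small $a$. It excludes equations written as pairs of inequalities.

**Definition.** Condition $S$ holds if, at every Kuhn–Tucker point and for every choice of multipliers, $\lambda_j+g_j>0$ for all $j$, and $\mu_i+x_i>0$ for all $i\in N'$.

Under $S$, the gradients of the binding constraints, including sign restrictions, are linearly independent at each Kuhn–Tucker point. Otherwise a multiple of a linear dependence could be added to the multipliers until one of them vanished. No second-order condition is imposed, and the Kuhn–Tucker points may form a continuum.

Fix $0\le a_0<a$ and $Y\ge0$. An initial position is *admitted* if

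$$x(0)\in X_{a_0},\qquad y(0)\ge0,\qquad |y(0)|\le Y.$$

When $h>0$, an integral over time means $h$ times the corresponding sum.

**Theorem A.** *Assume $Q(a)$. There are constants $\eta_0$ and $C$, and for each $\eta\ge\eta_0$ a number $h_0(\eta)>0$, with the following property. If $\eta\ge\eta_0$ and $0\le h\le h_0(\eta)$, the path from every admitted position exists for all time and is bounded. It satisfies $|y|\le C/\eta$ and $g_j\ge-C/\eta$ for $t\ge C\eta$, and*

$$\limsup_{T\to\infty}\frac1T\int_0^T|d|^2\,dt\le \frac C\eta .$$

The main result is that under $S$ a finite exponent leaves no error.

**Theorem B.** *Assume $Q(a)$ and $S$. Then $\eta_0$, $C$ and $h_0$ can be chosen so that the following also hold.*

*(a) We have $\int_{C\eta}^\infty|d|^2dt\le C$ and $d\to0$. The value $f(x(t))$ converges, and every limit point of $(x(t),\eta y(t))$ is a Kuhn–Tucker point with its multiplier. After a finite time, the set of restricted variables equal to zero does not change.*

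*(b) If the Kuhn–Tucker points are finite in number, or if $f$ and the $g_j$ are analytic, then $x(t)$ and $y(t)$ converge.*

*(c) If $x(0)$ is feasible and $y(0)=0$, then $\lim f(x(t))\ge f(x(0))-C\eta^{-1/2}$.*

The threshold $\eta_0$ depends on the program and on $a,a_0,Y$. When only the maximand is nonconcave, one threshold can serve for all initial positions.

**Corollary.** *Let the $g_j$ be concave, the feasible set bounded, and $g_j(\hat x)>0$ for some $\hat x\in X$ and all $j$. Suppose $\nabla f(x)\cdot(x-\hat x)$ is bounded above on $X$, and assume $S$. There is an $\eta_0$ such that, for $\eta\ge\eta_0$ and $h=0$, the path from every point of $X\times\mathbb R^m_+$ approaches the set of equilibria. It converges under either hypothesis of Theorem B(b).*

As with any gradient method, the limit need not be a maximum, since the process could start at another equilibrium. We do not prove that the initial positions leading to such equilibria have measure zero. We do have the following.

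**Theorem C.** *Assume $Q(a)$ and $S$, and let the Kuhn–Tucker points be finite in number. For all large $\eta$ and $0\le h\le h_0(\eta)$, the equilibrium belonging to a Kuhn–Tucker point is asymptotically stable if that point is a local maximum of (1), and unstable otherwise.*

If every Kuhn–Tucker point is a global maximum, Theorem B gives convergence to the maximum value. This is so, for instance, when $f$ is pseudo-concave and the $g_j$ are quasi-concave.

The hypotheses of Theorems B and C are generic in the following sense (compare [16]). Suppose $Q(a)$ holds and the binding gradients are independent at every feasible point. Then, for almost every vector $c$, the program with maximand $f+c\cdot x$ satisfies $S$ and has finitely many Kuhn–Tucker points.² Nevertheless $S$ cannot simply be omitted.

**Theorem D.** *There is a $C^\infty$ program in two variables which satisfies $Q(a)$ for all $a$ and has the following property. For every $\eta\ge4$, the process with $h=0$ has a nonconstant periodic path starting from a feasible $x$ with $y=0$.*

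---
² For each set of binding constraints, the pairs consisting of a point and real multipliers form an $n$-dimensional manifold, and the stationarity equation expresses $c$ as a $C^1$ function on it. By Sard's theorem, almost every $c$ is a regular value and is not the image of a pair with a zero multiplier. Then $S$ holds, and the Kuhn–Tucker points, which form a compact set, are isolated.

## 4. The Speed of the Process.

From now on, $C,c,K$, with or without subscripts, denote positive constants independent of $\eta$ and $h$. We take $\eta$ large, and then $h\le1/\eta$ small. Put

$$\sigma_j=e^{-\eta g_j},\qquad u=\eta y,\qquad \lambda_j=u_j\sigma_j,\qquad \Lambda=\sum\lambda_j .$$

Then $\phi_x=\nabla f+\sum\lambda_j\nabla g_j$, and $-\phi_y$ has components $\sigma_j-1$. Write $d=(v,w)$ and

$$E=\tfrac12|d|^2,\qquad p_j=\nabla g_j\cdot v,\qquad R=\sum\lambda_jp_j,\qquad q=\sum\lambda_jp_j^2 .$$

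By the Cauchy–Schwarz inequality, $R^2\le\Lambda q$. We work in the compact set

$$\mathcal K=\{z:\ x\in X_a,\ 0\le u_j\le\eta^2\text{ for all }j\}.$$

The symbol $o(1)$ denotes a quantity that tends to zero with $h$, for fixed $\eta$, uniformly on $\mathcal K$. It is zero when $h=0$.

For a function $F$ of the state, $\dot F$ is the forward difference quotient when $h>0$. When $h=0$, the inequality $\dot F\le P$ means that $F(z(t))-F(z(s))\le\int_s^tP$ for all $s<t$, and similarly for $\ge$. This convention is needed because $E$ can jump at a corner.

**Lemma 1.** *While the path is in $\mathcal K$:*

*(a) $\dot F=\nabla F\cdot d+o(1)$ for each $C^1$ function $F$;*

*(b) $\dot E\le v^{\mathsf T}\phi_{xx}v+o(1)E$;*

*(c) if $\dot E\le P$ with $P$ bounded, then the rate of change of $\log(1+E)$ is at most $P/(1+E)$.*

The proof is in the Appendix.

Call a variable *stopped* if $d_k\ne G_k$, and *free* otherwise. A stopped variable has $G_k<d_k\le0$ and $z_k=h|d_k|$. Hence

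$$\phi_x\cdot v\ge|v|^2,\qquad -\phi_y\cdot w\ge|w|^2,\qquad w_j\ge\sigma_j-1>-1. \tag{4}$$

Also, $\mu=v-\phi_x$ is nonnegative and is supported on the stopped $x_i$.

By $Q(a)$ and compactness, there are $b,c>0$ such that

$$\Bigl|\sum\lambda'_j\nabla g_j(x)+\mu'\Bigr|\ge c\sum\lambda'_j$$

whenever $x\in X_a$, $\lambda'\ge0$ is supported on $\{j:g_j\le b\}$, and $\mu'\ge0$ on $\{i\in N':x_i\le b\}$. In $\mathcal K$, a constraint with $g_j>b$ has $\lambda_j\le\eta^2e^{-\eta b}\le1$, and a stopped $x_i$ is $o(1)$. Since $v=\nabla f+\sum\lambda_j\nabla g_j+\mu$, it follows that

$$\Lambda\le C_1(1+|v|), \tag{5}$$

where we may take $C_1\ge1$. Next,

$$\phi_{xx}=\nabla^2f+\sum\lambda_j\nabla^2g_j-\eta\sum\lambda_j\nabla g_j\nabla g_j^{\mathsf T}.$$

So Lemma 1(b) and (5) give

$$\dot E\le C(1+|v|)|v|^2-\eta q+o(1)E. \tag{6}$$

Let $v_0=\max(1,\,2\max_{X_a}|\nabla f|)$. If $|v|\ge v_0$, then $R=\phi_x\cdot v-\nabla f\cdot v\ge|v|^2/2$, and hence $q\ge R^2/\Lambda\ge c|v|^3$. For large $\eta$ the damping then dominates the curvature:

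$$\dot E\le C-c_1\eta|v|^3\,\mathbf 1\{|v|\ge v_0\}. \tag{7}$$

## 5. The Approach to the Feasible Set.

At an infeasible initial position the speed is exponentially large in $\eta$. We must show that the prices do not become exponentially large as well.

**Lemma 2.** *There is a constant $C_2$ such that a path from an admitted position never leaves $\mathcal K$, and from some time $t_0\le C\eta$ onward lies in*

$$\mathcal A=\{z\in\mathcal K:\ |u|\le C_2,\ E\le C_2\}.$$

*If $x(0)$ is feasible and $y(0)=0$, one may take $t_0=0$.*

*Proof.* Put

$$\delta=\frac1{4\sqrt m\,C_1},\qquad K_1=\frac{C_1+1}{c_1\delta^3},\qquad K_2=8\sqrt m\,(C_1+1),$$

$$B=\tfrac12|u|^2+K_1\log(1+E)-K_2\sum_j\frac{u_j}{1+u_j}.$$

We claim that, in $\mathcal K$,

$$\dot B\le\eta\Bigl(C-\sum u_j-|d|\Bigr). \tag{8}$$

A stopped $y_j$ is at most $h$. So the first term of $B$ changes at the rate

$$\eta\,u\cdot w+o(1)\le\eta\Bigl(\Lambda-\sum u_j\Bigr)+o(1)\le\eta\Bigl(C+C_1|d|-\sum u_j\Bigr).$$

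The second term always contributes at most $C$, by (7). The third contributes at most $C\eta$, because $w_j\ge-1$. This proves (8) when $|d|\le v_0/\delta$. For larger $|d|$ there are two cases.

Suppose $|v|\ge\delta|d|$. Then $|v|\ge v_0$ and $1+E\le|d|^2$. By (7) and Lemma 1(c), the second term contributes at most $C-(C_1+1)\eta|d|$.

Suppose instead that $|v|<\delta|d|$. Then some $j$ has $|w_j|\ge|d|/(2\sqrt m)>1$. This $w_j$ is positive and equals $\sigma_j-1$. By (5),

$$u_j\le\Lambda/w_j\le2\sqrt m\,C_1\bigl(|d|^{-1}+\delta\bigr)\le1 .$$

The third term therefore contributes at most

$$-K_2\eta\,(w_j/4-m)+o(1)\le C\eta-(C_1+1)\eta|d|.$$

Thus (8) holds in both cases.

By (8), $\dot B\le C\eta$ always, and there is a constant $B_0$ such that $\dot B\le-\eta$ whenever $B\ge B_0$. Therefore, as long as the path stays in $\mathcal K$,

$$B(t)\le\max\bigl(B(0)-\eta t,\ B_0+1\bigr). \tag{9}$$

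At an admitted position, $|u|\le\eta Y$ and $|d|\le C\eta e^{\eta a_0}$, so $B(0)\le C\eta^2$. It follows from (9) that $|u|\le C\eta$ throughout, and that $|u|$ and $E$ are bounded by a constant after a time $t_0\le C\eta$.

Before $t_0$, (7) gives $E\le E(0)+Ct\le C\eta^2e^{2\eta a_0}$. Since $\sigma_j\le1+|w|$, we have at all times

$$g_j\ge-a_0-\eta^{-1}\log(C\eta)>-a,\qquad u_j\le C\eta<\eta^2 .$$

These strict inequalities keep the path in $\mathcal K$, by continuity if $h=0$ and by induction if $h>0$.

Finally, if $x(0)$ is feasible and $y(0)=0$, then initially $w=0$ and $|v|\le|\nabla f|$. So $B(0)$ is bounded by a constant, which we may suppose is below $B_0$. ∎

The Kuhn–Tucker multipliers are bounded, by $Q(a)$. We enlarge $C_2$ so that every equilibrium has $|u|<C_2$.

## 6. Ascent Near the Feasible Set.

In $\mathcal A$, both $\Lambda$ and the $\sigma_j$ are bounded by constants. So (6) gives, for some $K\ge1$,

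$$\dot E\le K|v|^2-\eta q+o(1)E\le3KE. \tag{10}$$

For $\eta^{-1/2}\le\theta\le1/(4K)$, define

$$F=f-\theta E,\qquad U=2f-\phi-\theta E.$$

Since $|\phi-f|\le(\sum u_j+\Lambda)/\eta$, we have $|U-F|\le C/\eta$ in $\mathcal A$.

**Lemma 3.** *In $\mathcal A$, $\ \dot U\ge E-C/(\theta\eta)$.*

*Proof.* Using $\nabla f\cdot v=\phi_x\cdot v-R$ and (4), we find

$$\nabla(2f-\phi)\cdot d=\phi_x\cdot v-\phi_y\cdot w-2R\ge2E-2R.$$

Also $2R\le2\sqrt{\Lambda q}\le\theta\eta q+\Lambda/(\theta\eta)$. By (10), the term $\theta\eta q$ is cancelled by $-\theta\dot E$. What remains is

$$\dot U\ge2E-\theta K|v|^2-\Lambda/(\theta\eta)-o(1),$$

and $\theta K|v|^2\le E/2$. ∎

*Proof of Theorem A.* The bounds on $y$ and $g_j$ follow from Lemma 2 and the boundedness of $\sigma_j$ in $\mathcal A$. For the last assertion, take $\theta=1/(4K)$ and integrate Lemma 3, noting that $U$ is bounded in $\mathcal A$. ∎

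## 7. Ascent Near the Kuhn–Tucker Points.

Lemma 3 gives no ascent when $E$ is very small. Here we use condition $S$, and we fix $\theta=\eta^{-1/2}$.

At a given state, let $J$ be the set of $j$ for which $y_j$ is free. Let $A$ be the matrix whose rows are the gradients $\nabla g_j$, $j\in J$, restricted to the free coordinates of $x$.

**Lemma 4.** *There are $\varepsilon,c_2>0$, independent of $\eta$ and $h$, such that at every $z\in\mathcal A$ with $E\le4\varepsilon$:*

*(a) $u_j\ge c_2$ for $j\in J$, and $x_i\ge c_2$ for every free $x_i$ with $i\in N'$;*

*(b) $|A^{\mathsf T}\xi|\ge c_2|\xi|$ for all $\xi$.*

*Proof.* Otherwise there is a sequence of states with $E\to0$, possibly belonging to different $\eta$ and $h\le1/\eta$, along which (a) or (b) fails with $c_2\to0$. Pass to a subsequence on which the same variables are stopped and $(x,\lambda,\mu)\to(\bar x,\bar\lambda,\bar\mu)$.

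For free $y_j$ we have $\sigma_j-1=w_j\to0$. Hence $g_j(\bar x)=0$ and $u_j\to\bar\lambda_j$. For stopped $y_j$ we have $g_j>0$ and $\lambda_j\le u_j\le|w_j|\to0$. For free $x_i$ we have $\mu_i=0$, and for stopped $x_i$ we have $x_i=h|v_i|\to0$. Since $v\to0$, the point $\bar x$ is a Kuhn–Tucker point with multipliers $\bar\lambda,\bar\mu$.

By $S$, we have $\bar\lambda_j>0$ for $j\in J$, and $\bar x_i>0$ for free $x_i$ with $i\in N'$. The constraints in $J$ and the sign restrictions on the stopped $x_i$ are binding at $\bar x$, so their gradients are independent there. Thus the limit of $A$ has full row rank. This is a contradiction. ∎

On a time interval throughout which $E\le4\varepsilon$, the set of stopped variables is constant. Indeed, a free restricted variable is at least $c_2/\eta$, a stopped one is $o(1)$, and the path is either continuous or moves by steps of size $o(1)$. The stopped variables equal zero on this interval, except possibly at its first instant when $h>0$.

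The path then lies on the *face* on which these variables vanish. There $d$ is the restriction of $G$ to the free coordinates, and is a $C^1$ function. On this face define

$$V=\phi-\theta E+\frac{4}{c_2^2\,\eta}\sum_{j\in J}w_jp_j .$$

In $\mathcal A$ we again have $|V-F|\le C/\eta$.

**Lemma 5.** *If $\varepsilon$ is small enough, then $\dot V\ge E$ while the path is in $\mathcal A$, lies on the face, and has $E\le4\varepsilon$.*

*Proof.* First differentiate along the vector field $d$. All vectors are restricted to the free coordinates, so that $p=Av$. Let $H=\nabla^2f+\sum\lambda_j\nabla^2g_j$, and let $\circ$ denote the componentwise product. Then

$$\dot\phi=|v|^2-|w|^2,\qquad \dot w=-\eta\,\sigma\circ p,\qquad \dot v=Hv+\eta A^{\mathsf T}(\sigma\circ w-\lambda\circ p).$$

Therefore

$$\frac1\eta\frac{d}{dt}(w\cdot p)=w^{\mathsf T}AA^{\mathsf T}(\sigma\circ w-\lambda\circ p)-\sum\sigma_jp_j^2+O\Bigl(\frac{|w||v|}{\eta}\Bigr).$$

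We have $\sigma\circ w=w+O(|w|^2)$, and $w^{\mathsf T}AA^{\mathsf T}w\ge c_2^2|w|^2$. For small $\varepsilon$ we also have $\lambda_j\ge c_2/2$ for $j\in J$, so $|p|^2\le Cq$. By the inequality of the means, the right side is at least

$$\tfrac12c_2^2|w|^2-Cq-C|v|^2/\eta .$$

Combining this with (10) gives

$$\dot V\ge(1-\theta K-C/\eta)|v|^2+|w|^2+(\theta\eta-C)q\ge\tfrac43E$$

for large $\eta$.

When $h>0$, passing from this derivative to the difference quotient introduces an error $o(1)E$. For $\phi$ this holds because $\phi$ is $C^2$. The other terms of $V$ are quadratic forms in $d$ with $C^1$ coefficients, and $d$ changes in one step by $h(Dd)d+o(h)|d|$, where $Dd$ is its Jacobian on the face. ∎

## 8. Convergence and Stability.

A passage between $U$ and $V$ costs only $O(1/\eta)$. By (10), a slow path needs a definite time to become fast, and in that time it gains more than this cost.

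*Proof of Theorem B.* Divide the time after $t_0$ into blocks of a common length $\ell\in[1/(12K),\,1/(6K)]$. If $h>0$, take $t_0$ and $\ell$ to be multiples of $h$. By (10) and Gronwall's inequality,

$$E(t)\le2E(s)\qquad\text{for } t_0\le s\le t\le s+\ell. \tag{11}$$

Call a block *slow* if $E\le2\varepsilon$ at its beginning, and *fast* otherwise. Throughout a slow block, $E\le4\varepsilon$. Throughout a block that precedes a fast one, $E\ge\varepsilon$. So, if $T$ is the end of a block, the number $\nu$ of fast blocks before $T$ satisfies

$$\nu\le1+\frac1{\varepsilon\ell}\int_{t_0}^TE\,dt .$$

Over a fast block, Lemma 3 shows that $F$ increases by at least $\int E-C\eta^{-1/2}$. Over a maximal run of slow blocks, Lemma 5 shows that $F$ increases by at least $\int E-C/\eta$. (When $h>0$, use Lemma 3 for the first step of the run.) There are at most $\nu+1$ such runs. Adding, we obtain for large $\eta$

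$$F(T)-F(t_0)\ \ge\ \int_{t_0}^TE\,dt-C(2\nu+1)\eta^{-1/2}\ \ge\ \frac12\int_{t_0}^TE\,dt-C\eta^{-1/2}. \tag{12}$$

Since $F$ is bounded in $\mathcal A$, we get $\int_{t_0}^\infty E\,dt\le C$. By (11), $E\to0$. All late blocks are therefore slow, and the path stays on one face. The argument of Lemma 4 shows that its limit points are equilibria.

On that face, $V$ increases to a limit $V^*$. Moreover $\phi-f=-y\cdot w$ there, so $V-f\to0$. This proves (a). Part (c) follows from (12) with $t_0=0$.

For (b), the set of limit points is connected. It is therefore a single point if the equilibria are finite in number.

If the data are analytic, then so is $V$ on the face. Also $|\nabla V|\le C_\eta|d|$, with $C_\eta$ depending on $\eta$, because $\nabla\phi=(v,-w)$ on the face and the other terms are quadratic in $d$. The Łojasiewicz inequality states that, near a compact set of critical points on which an analytic function $V$ equals $V^*$,

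$$|V^*-V|^{1-\alpha}\le C'|\nabla V|$$

for some $\alpha\in(0,1)$ and $C'$; see [17], whose argument we follow. Apply it to the set of limit points.

If $V$ reaches $V^*$, the path is stationary thereafter. Otherwise, by Lemma 5 and the concavity of $s\mapsto s^\alpha$, the quantity $(V^*-V)^\alpha$ eventually decreases at a rate of at least

$$\alpha E\,(V^*-V)^{\alpha-1}\ \ge\ \frac{\alpha|d|}{2C'C_\eta}.$$

So the path has finite length and converges. ∎

*Proof of the Corollary.* Every $X_a$ is bounded, by concavity. The direction $\hat x-x$ improves every binding or violated $g_j$, so $Q(a)$ holds for all $a$. It suffices to show that every path visits a set of admitted positions that does not depend on $\eta\ge1$.

Let $D=\frac12(|x-\hat x|^2+|y|^2)$. The functions $1-e^{-\eta g_j}$ are concave, so

$$\dot D\le\nabla f\cdot(x-\hat x)-\sum y_j\bigl(1-e^{-\eta g_j(\hat x)}\bigr)\le C-c\sum y_j .$$

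The path therefore exists for all time. Since $D\ge0$, there is an interval $[t,t+2]$ on which $\int\sum y_j\le C_3$, where $C_3$ is independent of the path.

At some time in $[t+1,t+2]$ we have $\sum y_j\le C_3$. Since $dy_j/dt\ge\sigma_j-1$, this gives $\int_t^{t+1}\sum\sigma_j\le C_3+2m$. Hence at some time

$$\sum_j(y_j+\sigma_j)\le2C_3+2m.$$

That position is admitted with $Y=2C_3+2m$ and $a_0=\log Y$. ∎

*Proof of Theorem C.* Let $\bar z=(\bar x,\bar\lambda/\eta)$ be an equilibrium. By $S$, each restricted variable that vanishes at $\bar z$ has $G_k<0$ there. A path starting close enough to $\bar z$ reaches the face of $\bar z$ after an arbitrarily small displacement, and remains on it while near $\bar z$. So we need only consider that face.

On it, near $\bar z$, we have $\dot V\ge E$ and $V(\bar z)=f(\bar x)$. A path that stays near $\bar z$ thus has $\int E<\infty$, and by (11) converges to $\bar z$.

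Let $M$ be the manifold on which the constraints binding at $\bar x$ hold as equations. In local coordinates that include these constraints, $f$ is strictly decreasing in each of them, by $S$. So $\bar x$ is a local maximum of (1) exactly when it is a local maximum of $f$ on $M$.

Suppose that it is. For $z$ on the face near $\bar z$, choose $x'\in M$ with

$$|x-x'|\le C\max_{j\in J}|g_j(x)|\le C|w|/\eta.$$

Let $L=f+\sum u_jg_j$, with $u$ held fixed. Then $L(x')=f(x')$ and $L(x)=\phi(z)+O(E/\eta)$. The gradient of $L$ at $x$, in the free coordinates, is $O(|d|)$. Hence $\phi(z)=f(x')+O(E/\eta)$, and

$$V(z)\le f(\bar x)-(\theta-C/\eta)E.$$

So $V$ has a strict local maximum at $\bar z$, and $\bar z$ is asymptotically stable.

Suppose that it is not. Take $x_1\in M$ arbitrarily close to $\bar x$ with $f(x_1)>f(\bar x)$. Let $x_2$ maximize $f(x)-|x-x_1|^2/(2\theta)$ over a small closed neighborhood of $\bar x$ in $M$. On this neighborhood, $f-f(\bar x)\le C|x-\bar x|^2$. For small $\theta$ it follows that $|x_2-x_1|\le\frac12|x_2-\bar x|$, so $x_2$ is also close to $\bar x$ and is an interior maximum.

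The tangential gradient of $f$ at $x_2$ therefore has norm at most $|x_2-x_1|/\theta$. Take for $u$ the least-squares multipliers at $x_2$. The resulting state $z_2$ is close to $\bar z$, has $w=0$, and has $v$ equal to that tangential gradient. Consequently

$$V(z_2)\ge f(x_2)-|x_2-x_1|^2/(2\theta)\ge f(x_1)>V(\bar z).$$

Since $V$ cannot decrease, the path from $z_2$ cannot stay near $\bar z$. ∎

## 9. A Cycle When Strict Complementarity Fails.

*Proof of Theorem D.* Let $\psi(s)=e^{-1/s^2}\sin^2(1/s)$, with $\psi(0)=0$. Take $N'$ empty and

$$f=\tfrac12x_2^2-\psi(x_1)x_2,\qquad g_1=x_2,\qquad g_2=1-x_1^2-x_2^2 .$$

The gradient of $g_2$ is nonzero where $g_2\le0$, and it is opposite to that of $g_1$ only where $x_2>0$. So $Q(a)$ holds for all $a$. Condition $S$ fails at the origin.

Fix $\eta\ge4$. There are points $s\in(0,\frac12)$ at which $\psi'(s)=0$ and $\kappa=\psi(s)$ is positive and arbitrarily small. Start from $x=(s,0)$, $y=0$. As long as $|x_2|$ is small, $x_1=s$ and $y_2=0$. Put $x_2=\kappa r$ and $\eta y_1=\kappa\beta$. Away from the corner,

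$$\dot r=r-1+\beta e^{-\eta\kappa r},\qquad \dot\beta=\eta\,(e^{-\eta\kappa r}-1)/\kappa .$$

As $\kappa\to0$, this system tends smoothly to $\dot r=r-1+\beta$, $\dot\beta=-\eta^2r$. With $\omega=(\eta^2-\frac14)^{1/2}$, the solution of the latter from the origin is

$$r=-\frac{e^{t/2}\sin\omega t}{\omega},\qquad \beta=1-e^{t/2}\Bigl(\cos\omega t-\frac{\sin\omega t}{2\omega}\Bigr).$$

Here $\beta$ increases until time $\pi/\omega$, and then decreases to the negative value $1-e^{\pi/\omega}$ at time $2\pi/\omega$. So it returns to zero transversally, at a time when $0<r\le e^{\pi/\omega}/\omega<1$.

For small $\kappa$, the true path likewise leaves the corner, because $\dot r(0)=-1$, and returns to $\beta=0$ with $0<r<1$. The corner rule then holds $\beta$ at zero, while $\dot r=r-1$ brings $r$ back to zero in finite time. The path is now at its initial position. ∎

## 10. Remarks on Computations.

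One step of (3) requires the values $g_j$ and a single gradient $\phi_x$. In $\mathcal A$, the speed bounds the usual residuals. With $\lambda$ and $\mu$ as in section 4,

$$\nabla f+\sum\lambda_j\nabla g_j+\mu=v,\qquad g_j\ge-|w|/\eta,\qquad \lambda_j|g_j|+\mu_i|x_i|\le C|d| .$$

So, under $Q(a)$ and $S$, Theorem B(a) shows that the Kuhn–Tucker conditions are met within $\epsilon$ at one of the first $C(\eta+\epsilon^{-2})/h$ steps. Neither $\eta$ nor $h$ depends on $\epsilon$. The power $\epsilon^{-2}$ is the one familiar from unconstrained gradient ascent.

Marschak's computations in [1] used the modification $1-(1-g_j)^{1+\eta}$. This is (2), with exponent $1+\eta$, applied to the equivalent constraint $-\log(1-g_j)\ge0$. Theorems A, B and C therefore cover it when the $g_j$ are everywhere less than one.

He also found that a larger exponent forced a shorter step. We have not estimated $h_0(\eta)$, and for infeasible initial positions the proof may require it to be exponentially small in $\eta$.

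## References

[1] Arrow, K. J., and Hurwicz, L., "On Gradient Methods for Approaching Constrained Maxima," with an appendix by T. Marschak, RAND P-1015, 1957.

[2] Dupuis, P., and Nagurney, A., "Dynamical Systems and Variational Inequalities," *Annals of Operations Research* 44, 1993.

[3] Arrow, K. J., and Hurwicz, L., "Decentralization and Computation in Resource Allocation," in R. W. Pfouts (ed.), *Essays in Economics and Econometrics*, University of North Carolina Press, 1960.

[4] Feijer, D., and Paganini, F., "Stability of Primal-Dual Gradient Dynamics and Applications to Network Optimization," *Automatica* 46, 2010.

[5] Cherukuri, A., Mallada, E., and Cortés, J., "Asymptotic Convergence of Constrained Primal-Dual Dynamics," arXiv:1510.02150.

[6] Holding, T., and Lestas, I., "Stability and Instability in Saddle Point Dynamics," Parts I and II, arXiv:1707.07349 and 1707.07351.

[7] Platt, J. C., and Barr, A. H., "Constrained Differential Optimization," *Neural Information Processing Systems*, 1987.

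[8] Centorrino, V., Hoteit, R., Balta, E. C., and Lygeros, J., "SPPID: Saddle-Point PID for Constrained Optimization," arXiv:2609.31086.

[9] Karafyllis, I., and Krstic, M., "Global Dynamical Solvers for Nonlinear Programming Problems," arXiv:1512.06955.

[10] Allibhoy, A., and Cortés, J., "Control Barrier Function Based Design of Gradient Flows for Constrained Nonlinear Programming," arXiv:2204.01930.

[11] Zhang, J., and Luo, Z.-Q., "A Proximal Alternating Direction Method of Multiplier for Linearly Constrained Nonconvex Minimization," *SIAM Journal on Optimization* 30, 2020.

[12] Bolte, J., Sabach, S., and Teboulle, M., "Nonconvex Lagrangian-Based Optimization: Monitoring Schemes and Global Convergence," *Mathematics of Operations Research* 43, 2018.

[13] Lu, S., "A Single-Loop Gradient Descent and Perturbed Ascent Algorithm for Nonconvex Functional Constrained Optimization," *International Conference on Machine Learning*, 2022.

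[14] Di Pillo, G., and Grippo, L., "A New Class of Augmented Lagrangians in Nonlinear Programming," *SIAM Journal on Control and Optimization* 17, 1979.

[15] Villani, C., *Hypocoercivity*, Memoirs of the American Mathematical Society 202, 2009.

[16] Spingarn, J. E., and Rockafellar, R. T., "The Generic Nature of Optimality Conditions in Nonlinear Programming," *Mathematics of Operations Research* 4, 1979.

[17] Absil, P.-A., Mahony, R., and Andrews, B., "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM Journal on Optimization* 16, 2005.

## APPENDIX

This appendix proves Lemma 1. Part (a) is the chain rule when $h=0$. When $h>0$, it follows from the uniform continuity of $\nabla F$ near $\mathcal K$ and the bound $|d|\le|G|$.

For (b), let $DG$ be the Jacobian of $G$. Its off-diagonal blocks are negative transposes of each other, and $\phi_{yy}=0$. Hence $d^{\mathsf T}(DG)d=v^{\mathsf T}\phi_{xx}v$.

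**(1) Finite steps.** The next state $z^+$ is the projection of $z+hG(z)$ on $X\times\mathbb R_+^m$. Projection does not increase distances, so

$$|d(z^+)|\le|d(z)+G(z^+)-G(z)|.$$

Now $G(z^+)-G(z)=h(DG)d+o(h)|d|$. Squaring gives (b). Part (c) follows from the concavity of the logarithm.

**(2) Corners in continuous time.** Along the path, $G_k$ is a Lipschitz function of time, with derivative $((DG)d)_k$ almost everywhere. It suffices to prove, for each $k$ and $s<t$, that

$$d_k(t)^2-d_k(s)^2\le2\int_s^td_k\,\dot G_k . \tag{13}$$

For an unrestricted variable this is an equality. For a restricted one,

$$d_k^2=\max(G_k,0)^2+G_k^2\,\mathbf 1_O,$$

where $O$ is the relatively open set of times in $[s,t]$ at which $z_k>0$ and $G_k<0$. The first term obeys the chain rule.

Consider a component of $O$ that does not contain $s$. At its left endpoint $G_k=0$. For otherwise $G_k<0$ and $z_k=0$ there, and $z_k$ would remain zero for a while. So the integral of $2G_k\dot G_k$ over this component is the value of $G_k^2$ at its right endpoint. This is nonnegative, and equals $G_k(t)^2$ if the component contains $t$.

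If a component contains $s$, its integral is the value of $G_k^2$ at its right endpoint less $G_k(s)^2$. Summing over all components gives (13), and summing (13) over $k$ gives (b).

For (c), note that $E-\int P$ is nonincreasing, so $E$ is continuous except at countably many times. For any partition $(t_i)$ of $[s,t]$, concavity gives

$$\log\frac{1+E(t)}{1+E(s)}\le\sum_i\frac1{1+E(t_i)}\int_{t_i}^{t_{i+1}}P .$$

As the mesh tends to zero, the right side tends to $\int_s^tP/(1+E)$, by dominated convergence. ∎
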